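\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\expert}{\mathcal{E}}
\newcommand{\kld}[2]{\operatorname{d_{KL}}\left(#1,#2\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Regret Analysis of Generalized Thompson Sampling \\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized Thompson Sampling, introduced by Li in 2013, is a family of contextual-bandit algorithms whose regret is controlled by the prior weight $p_1$ of the correct expert. We give a short proof of this guarantee, with the original constants. The proof looks at a single random variable: the shifted loss $Z$ of a sampled expert at a uniformly random one of the $T$ steps. For every loss function and learning rate $\eta$, the inequality of arithmetic and geometric means gives $\E[e^{-\eta Z}]\ge p_1^{1/T}$, and one quadratic expansion turns this into the regret bound. For logarithmic loss the expansion is unnecessary. The most technical lemma of the original analysis then drops out, as does the assumption of bounded likelihood ratios, and the dependence on the number of arms improves from $K^{2/3}$ to $K^{1/3}$.
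\end{abstract}

\section{Introduction}

Thompson Sampling~\cite{Thompson33} chooses an arm by drawing a reward model from the posterior and acting as if that model were true. It is easy to run and performs well in applications~\cite{Chapelle11}, and its prior offers a natural place to put domain knowledge.

Li~\cite{Li13} measured the value of that knowledge by viewing the posterior as a vector of exponential weights over experts. His algorithm, Generalized Thompson Sampling, permits a general loss function in the update and adds uniform exploration. Its regret depends on the prior only through $\ln(1/p_1)$, where $p_1$ is the weight of the correct expert. The analysis has three stages. A theorem bounds the regret by a cumulative shifted loss. A lemma bounds that loss by following the conditional drift of a logarithmic potential. Finally, four conditions are verified for each loss of interest. For logarithmic loss, one of them rests on a calculus argument that is only sketched.

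Later work has clarified the role of the prior. Information-theoretic arguments give short proofs of Bayes regret bounds when the prior is correct~\cite{Russo16,Neu22}. For a fixed environment, however, unmodified Thompson Sampling can suffer regret polynomial in $1/p_1$~\cite{Liu16,Zhang22}. The analyses closest to Li's are those of Feel-Good Thompson Sampling~\cite{Zhang22} and of tempered aggregation~\cite{Chen22}. Both bound the error of a model sampled from exponential weights, but for particular losses and with other rules for exploration. We know of no second proof of Li's general result.

This paper proves that result by averaging before estimating. Once we average over steps and experts, Li's conditions become statements about the moments of two random variables. The weight dynamics then enter through one observation: $T$ positive numbers whose product is at least $p_1$ have mean at least $p_1^{1/T}$. There is no potential whose drift must be estimated.

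We recover Li's main theorem, the lemma that gives it content, both corollaries, and the bounds for square and logarithmic loss. No result of~\cite{Li13} is assumed. One hypothesis needs mention: Li's proof uses $\eta\le1$ without stating it. We state it, and Appendix~\ref{app:eta} shows that the bound is false if it is simply omitted.

\section{Preliminaries}

We work in the setting of~\cite{Li13}, with a set $\mathcal{X}$ of contexts and a set $\mathcal{A}$ of $K$ arms. Each step $t=1,\ldots,T$ has two parts:
\begin{compactitem}
\item An adversary, who may look at the past, reveals a context $x_t\in\mathcal{X}$.
\item The learner plays $a_t\in\mathcal{A}$ and sees a reward $r_t\in\{0,1\}$ whose conditional mean is $\mu(x_t,a_t)$.
\end{compactitem}
There are $N$ experts. Expert $i$ has a prediction function $f_i:\mathcal{X}\times\mathcal{A}\to[0,1]$ and recommends an arm $\expert_i(x)\in\arg\max_a f_i(x,a)$. Some expert is assumed to be correct, and we number the experts so that $f_1=\mu$. The regret is
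\[
R(T)=\E\left[\sum_{t=1}^T\bigl(\mu(x_t,\expert_1(x_t))-\mu(x_t,a_t)\bigr)\right].
\]
The learner holds a prior $\mathbf{p}=(p_1,\ldots,p_N)$, with $p_1>0$. When the correct expert is itself drawn from a distribution $\mathbf{p}^*$, which may differ from $\mathbf{p}$, the mean of $R(T)$ over that draw is the \emph{Bayes regret} $R(T,\mathbf{p}^*)$.

\section{Generalized Thompson Sampling}

Algorithm~\ref{alg:gts} restates Li's method. A loss function $\ell(\hat r,r)$ scores the prediction $\hat r$ against the reward $r$. The two main examples are the square loss $(\hat r-r)^2$ and the logarithmic loss, which is $-\ln\hat r$ if $r=1$ and $-\ln(1-\hat r)$ if $r=0$. The latter, with $\eta=1$ and $\gamma=0$, gives ordinary Thompson Sampling.

\begin{algorithm}[ht]
\caption{Generalized Thompson Sampling~\cite{Li13}}
\label{alg:gts}
\begin{algorithmic}
\STATE \textbf{Parameters:} learning rate $\eta>0$, exploration rate $\gamma\in(0,1]$, loss $\ell$, prior $\mathbf{p}$
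\STATE Set $\bar w_{i,1}=p_i$ for every $i$
\FOR{$t=1,\ldots,T$}
\STATE See $x_t$, and draw expert $i$ with probability $\bar w_{i,t}$
\STATE With probability $1-\gamma$ play $a_t=\expert_i(x_t)$; otherwise play a uniformly random arm $a_t$
\STATE See $r_t$, and set $\bar w_{j,t+1}\propto\bar w_{j,t}\exp\bigl(-\eta\,\ell(f_j(x_t,a_t),r_t)\bigr)$ for every $j$, normalized to sum to $1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We use the following notation, all but the last item of which is Li's.
\begin{compactitem}
\item $F_t$ is everything observed before $a_t$ is chosen, including $x_t$.
\item $\Delta_i(x)=\mu(x,\expert_1(x))-\mu(x,\expert_i(x))\in[0,1]$ is the \emph{immediate regret} of expert $i$.
\item $\hat l_i(r|x,a)=\ell(f_i(x,a),r)-\ell(f_1(x,a),r)$ is its \emph{shifted loss}, and $\hat l_{i,t}=\hat l_i(r_t|x_t,a_t)$.
\item $\bar l_t=\sum_i\bar w_{i,t}\E[\hat l_{i,t}\mid F_t]$ is the \emph{average shifted loss}.
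\item After the game, draw a pair $(I,\tau)$ that equals $(i,t)$ with probability $\bar w_{i,t}/T$. Put $Z=\hat l_{I,\tau}$ and $\Delta=\Delta_I(x_\tau)$.
\end{compactitem}
Thus, for any bounded or nonnegative random variables $y_{i,t}$ determined by the game,
\begin{equation}
\E[y_{I,\tau}]=\frac1T\,\E\left[\sum_{t=1}^T\sum_{i=1}^N\bar w_{i,t}\,y_{i,t}\right]. \label{eqn:avg}
\end{equation}
Because $F_t$ determines $\bar w_{i,t}$, we may replace $y_{i,t}$ on the right by its conditional mean given $F_t$, or given $(F_t,a_t)$.

\subsection{Main Theorem}

The conditions involve two constants $\kappa_1,\kappa_2>0$, and are required for all $i$, $x$, $a$ and $t$:
\begin{compactenum}[(C1)]
\item (Consistency) $\E_{r|x,a}[\hat l_i(r|x,a)]\ge0$.
\item (Informativeness) $\sum_i\bar w_{i,t}\Delta_i(x_t)^2\le\kappa_1^2\,\bar l_t$.
\item (Boundedness) $|\hat l_i(r|x,a)|\le1$.
\item (Self-boundedness) $\E_{r|x,a}[\hat l_i(r|x,a)^2]\le\kappa_2\E_{r|x,a}[\hat l_i(r|x,a)]$.
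\end{compactenum}
These are Li's conditions, except that our C2 is weaker. He states it as $\Delta_i(x_t)^2\le\kappa_1^2\,\bar l_t$ for every $i$, and uses it as $\Delta_i(x_t)^2\le\kappa_1^2\E[\hat l_{i,t}\mid F_t]$ for every $i$. Averaging either version over $i$ gives ours.

\begin{theorem}\label{thm:main}
Generalized Thompson Sampling has the following guarantees.
\begin{enumerate}
\item[(a)] If C1 and C2 hold, then
\[
R(T)\le\kappa_1(1-\gamma)\sqrt{T\cdot\E\Bigl[\sum\nolimits_t\bar l_t\Bigr]}+\gamma T .
\]
\item[(b)] If C3 and C4 hold and $\eta\le\min\{1,(2(e-2)\kappa_2)^{-1}\}$, then
\[
\E\Bigl[\sum\nolimits_t\bar l_t\Bigr]\le\frac{2T}{\eta}\bigl(1-p_1^{1/T}\bigr)\le\frac2\eta\ln\frac1{p_1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A uniformly random arm costs at most $1$, so by (\ref{eqn:avg}) and Cauchy--Schwarz,
\begin{equation}
R(T)\le(1-\gamma)T\E[\Delta]+\gamma T\le(1-\gamma)T\sqrt{\E[\Delta^2]}+\gamma T. \label{eqn:regret}
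\end{equation}
By C2, $T\E[\Delta^2]\le\kappa_1^2\E[\sum_t\bar l_t]$.

(b) The update for expert $1$ says that $\sum_i\bar w_{i,t}e^{-\eta\hat l_{i,t}}=\bar w_{1,t}/\bar w_{1,t+1}$. These $T$ ratios have product $p_1/\bar w_{1,T+1}\ge p_1$, so by the inequality of arithmetic and geometric means (AM--GM),
\begin{equation}
\E\bigl[e^{-\eta Z}\bigr]=\E\left[\frac1T\sum_{t=1}^T\frac{\bar w_{1,t}}{\bar w_{1,t+1}}\right]\ge p_1^{1/T}. \label{eqn:key}
\end{equation}
For $|u|\le1$, the exponential series gives $e^u\le1+u+(e-2)u^2$. Since $|\eta Z|\le1$ by C3, and $\E[Z^2]\le\kappa_2\E[Z]$ by C4,
\[
p_1^{1/T}\le1-\eta\E[Z]+(e-2)\eta^2\E[Z^2]\le1-\frac\eta2\E[Z].
\]
This is the claim, because $T\E[Z]=\E[\sum_t\bar l_t]$ and $p_1^{1/T}\ge1+\frac1T\ln p_1$.
\end{proof}

Part (a) contains Theorem~1 of~\cite{Li13}. Part (b), at $\eta=(2(e-2)\kappa_2)^{-1}$, gives the bound $4(e-2)\kappa_2\ln(1/p_1)$ of Lemma~1 there. Substituting (b) into (a) yields Li's regret bound.

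\begin{corollary}\label{cor:main}
If C1--C4 hold and $\eta=(2(e-2)\kappa_2)^{-1}\le1$, then
\[
R(T)\le\sqrt{4(e-2)\kappa_2}\;\kappa_1(1-\gamma)\sqrt{T\ln\frac1{p_1}}+\gamma T .
\]
\end{corollary}

The requirement $\eta\le1$ excludes no loss function, since C4 remains true when $\kappa_2$ is raised to $\max\{\kappa_2,0.7\}$. The bound on Bayes regret follows just as it does in~\cite{Li13}.

\begin{corollary}\label{cor:bayes}
Suppose the hypotheses of Corollary~\ref{cor:main} hold whichever expert in the support of $\mathbf{p}^*$ is correct. Then, writing $H$ for entropy and $\operatorname{d_{KL}}$ for KL-divergence,
\[
R(T,\mathbf{p}^*)\le\sqrt{4(e-2)\kappa_2}\;\kappa_1(1-\gamma)\sqrt{T\bigl(H(\mathbf{p}^*)+\kld{\mathbf{p}^*}{\mathbf{p}}\bigr)}+\gamma T .
\]
\end{corollary}

\begin{proof}
Average Corollary~\ref{cor:main} over $\mathbf{p}^*$, and use
\[
\Bigl(\sum\nolimits_ip_i^*\sqrt{\ln(1/p_i)}\Bigr)^2\le\sum\nolimits_ip_i^*\ln(1/p_i)=H(\mathbf{p}^*)+\kld{\mathbf{p}^*}{\mathbf{p}}. \qedhere
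\]
\end{proof}

\subsection{Square Loss}

Both examples rely on the standard fact that a greedy expert who recommends a poor arm must have made a poor prediction (compare~\cite{Agarwal12}). Let $d_{i,t}=f_i(x_t,a_t)-f_1(x_t,a_t)$.

\begin{lemma}\label{lem:explore}
For every loss function, $\Delta_i(x_t)^2\le\frac{2K}{\gamma}\E[d_{i,t}^2\mid F_t]$.
\end{lemma}

\begin{proof}
Write $b=\expert_1(x_t)$, $c=\expert_i(x_t)$ and $d(a)=f_i(x_t,a)-f_1(x_t,a)$. We may assume $b\ne c$. As $f_i(x_t,c)\ge f_i(x_t,b)$, we have $0\le\Delta_i(x_t)\le d(c)-d(b)$, and so $\Delta_i(x_t)^2\le2d(b)^2+2d(c)^2$. Each of $b$ and $c$ is played with probability at least $\gamma/K$.
\end{proof}

Under square loss, if the true mean is $f$ and the prediction is $g$, the shifted loss is
\[
(g-r)^2-(f-r)^2=(g-f)(g+f-2r).
\]
It lies in $[-1,1]$, its mean is $(g-f)^2$, and its square is at most $4(g-f)^2$. Together with Lemma~\ref{lem:explore}, this gives C1--C4 with $\kappa_1=\sqrt{2K/\gamma}$ and $\kappa_2=4$. For $\eta=(8(e-2))^{-1}$ and $\gamma=\min\{1,(K/T)^{1/3}\}$, Corollary~\ref{cor:main} becomes\footnote{The summand $1$ accounts for $\gamma T$. It is suppressed in the $O$-notation of~\cite{Li13}, but uniform exploration has this cost even when $p_1=1$.}
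\[
R(T)=O\Bigl(K^{1/3}T^{2/3}\bigl(1+\sqrt{\ln(1/p_1)}\bigr)\Bigr).
\]
By Corollary~\ref{cor:bayes}, the Bayes regret obeys the same bound with $H(\mathbf{p}^*)+\kld{\mathbf{p}^*}{\mathbf{p}}$ in place of $\ln(1/p_1)$.

\subsection{Logarithmic Loss}

Inequalities (\ref{eqn:regret}) and (\ref{eqn:key}) used none of the four conditions. For logarithmic loss we apply them directly, since the exponential moment is explicit. With $f=f_1(x,a)$, $g=f_i(x,a)$ and $0<\eta<1$,
\begin{equation}
\E_{r|x,a}\bigl[e^{-\eta\hat l_i(r|x,a)}\bigr]=f^{1-\eta}g^\eta+(1-f)^{1-\eta}(1-g)^\eta. \label{eqn:affinity}
\end{equation}
Predictions equal to $0$ or $1$ are allowed. An infinite loss sets a weight to zero, and almost surely this never happens to expert $1$, so (\ref{eqn:key}) still holds.

The next inequality combines two classical comparisons: one between Hellinger divergences of different orders (see \cite[Proposition~3.1]{Zhang06}), and Le~Cam's between Hellinger and total variation distance.

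\begin{lemma}\label{lem:affinity}
The right side of (\ref{eqn:affinity}) is at most $1-\min\{\eta,1-\eta\}(f-g)^2$.
\end{lemma}

\begin{proof}
Exchanging $f$ with $g$ and $\eta$ with $1-\eta$ if necessary, assume $\eta\le1/2$. Weighted AM--GM gives $f^{1-\eta}g^\eta\le(1-2\eta)f+2\eta\sqrt{fg}$, and likewise for the second term. The sum is thus at most $1-2\eta+2\eta S$, where by Cauchy--Schwarz
\[
S=\sqrt{fg}+\sqrt{(1-g)(1-f)}\le\sqrt{(f+1-g)(g+1-f)}=\sqrt{1-(f-g)^2}\le1-\tfrac12(f-g)^2. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:log}
For logarithmic loss and any $\eta\in(0,1)$,
\[
R(T)\le(1-\gamma)\sqrt{\frac{2KT\ln(1/p_1)}{\gamma\min\{\eta,1-\eta\}}}+\gamma T .
\]
The Bayes regret obeys the same bound with $H(\mathbf{p}^*)+\kld{\mathbf{p}^*}{\mathbf{p}}$ in place of $\ln(1/p_1)$.
\end{corollary}

\begin{proof}
Let $m=\min\{\eta,1-\eta\}$. Lemma~\ref{lem:explore}, Lemma~\ref{lem:affinity} and (\ref{eqn:key}) give, in turn,
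\[
\frac{m\gamma}{2K}\E[\Delta^2]\le m\E[d_{I,\tau}^2]\le1-\E\bigl[e^{-\eta Z}\bigr]\le1-p_1^{1/T}\le\frac1T\ln\frac1{p_1}.
\]
Insert this in (\ref{eqn:regret}). For the Bayes regret, average as in Corollary~\ref{cor:bayes}.
\end{proof}

With $\eta=1/2$ and $\gamma=\min\{1,(K/T)^{1/3}\}$, logarithmic loss therefore attains the same rate as square loss, for arbitrary experts.

Li instead assumes that all shifted logarithmic losses lie in $[-\beta/2,\beta/2]$, divides the loss by $\beta$, and verifies C4. None of the bounds above needs that step. Since the fact is of separate interest, Appendix~\ref{app:sb} gives a short proof.

\begin{lemma}\label{lem:sb}
If the shifted logarithmic loss lies in $[-\beta/2,\beta/2]$, then the logarithmic loss divided by $\beta$ satisfies C4 with $\kappa_2=1/2+2/\beta$, which is at most $5/2$ for $\beta\ge1$. No constant below $2/\beta$ works for all such pairs of predictions.
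\end{lemma}

Corollary~\ref{cor:log} also covers Li's own tuning. In terms of the undivided loss, his learning rate is $\eta=(2(e-2)\kappa_2\beta)^{-1}$, which is below $1/2$ because $\kappa_2\beta\ge2$. With his constant $\kappa_1=K\sqrt{2\beta/\gamma}$, the first term of his bound is $2K(1-\gamma)\sqrt{T\ln(1/p_1)/(\gamma\eta)}$. Ours is smaller by a factor of $\sqrt{2K}$. For $\kappa_2=O(1)$ and $\gamma=\min\{1,(K\beta/T)^{1/3}\}$, we get
\[
R(T)=O\Bigl(K^{1/3}\beta^{1/3}T^{2/3}\bigl(1+\sqrt{\ln(1/p_1)}\bigr)\Bigr),
\]
where~\cite{Li13} has $K^{2/3}$.

\section{Discussions}

We have derived the regret bounds for Generalized Thompson Sampling from inequality (\ref{eqn:key}), which requires none of the conditions on the loss. Part (a) of Theorem~\ref{thm:main} was already elementary, and there we only merge Li's applications of Jensen's inequality into one. The savings come afterwards. In part (b), one use of AM--GM replaces the logarithmic potential, its linearization, the conditional drift estimate and the summation of drifts. For logarithmic loss, we dispense with the normalization, Pinsker's inequality and self-boundedness, and obtain a stronger bound under fewer assumptions.

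Our contribution is this arrangement of the argument, and the ingredients have precedents. The telescoping product in (\ref{eqn:key}) underlies the usual analysis of exponential weights~\cite{CesaBianchi06}, where one takes its logarithm. The reciprocal of the correct model's posterior weight is the central object in~\cite{Liu16}. Choosing a random step is the familiar online-to-batch device~\cite{Helmbold95}. The quadratic bound on $e^u$ is the one used in~\cite{Auer02} and by Li. Condition C4 is a Bernstein condition, and its relation to exponential moments is studied in~\cite{vanErven15}.

The idea of measuring error by $1-\E[e^{-\eta Z}]$, so that a likelihood raised to a power below one needs no boundedness assumption, comes from the work of Walker and Hjort~\cite{Walker01} and Zhang~\cite{Zhang06}; see also~\cite{Grunwald20}. Chen, Mei and Bai~\cite{Chen22} use it in sequential decision making, and the estimation bound inside Corollary~\ref{cor:log} is an in-expectation counterpart of their guarantee for tempered aggregation. Thompson Sampling with such fractional posteriors is analyzed in~\cite{Jaiswal23}.

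The proof also locates the source of the rate $T^{2/3}$. The total squared prediction error is bounded independently of $T$, and the loss in rate comes from the factor $K/\gamma$ in Lemma~\ref{lem:explore}. Zhang~\cite{Zhang22} avoids that factor, and reaches $\sqrt T$, by adding an optimistic term to the loss. We have not tried to improve the dependence on $T$ for Algorithm~\ref{alg:gts} itself.

\appendix

\section{Proof of Lemma~\ref{lem:sb}: Self-boundedness of Logarithmic Loss}\label{app:sb}

Comparisons of this kind are classical for bounded likelihood ratios~\cite{Birge98,Grunwald20}. For $B\ge0$ and $z\le B$,
\[
z^2\le(2+B)(e^{-z}-1+z).
\]
Indeed, for $z\le0$, Taylor's theorem gives $e^{-z}-1+z\ge z^2/2$. For $0\le z\le B$, the stronger inequality $z^2\le(2+z)(e^{-z}-1+z)$ rearranges to $\tanh(z/2)\le z/2$.

Let $L$ be the undivided shifted loss of a prediction $g$ when the true mean is $f$. Since $e^{-L}$ is a likelihood ratio, $\E[e^{-L}]\le1$. Taking $z=L$ and $B=\beta/2$, and then expectations, gives $\E[L^2]\le(2+\beta/2)\E[L]$. Division by $\beta^2$ proves the first claim.

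For the second, take $f=1/2$ and $g=1/2+\epsilon$. As $\epsilon\to0$, we have $\E[L^2]\sim4\epsilon^2$ and $\E[L]\sim2\epsilon^2$, so C4 for $L/\beta$ forces $\kappa_2\ge2/\beta$. \qed

\section{The Restriction on the Learning Rate}\label{app:eta}

The proof of Lemma~1 in~\cite{Li13} applies the quadratic bound on $e^u$, stated there for $|u|\le1$, at $u=-\eta\hat l_{i,t}$. Under C3 this presumes $\eta\le1$. The following example shows that, without the restriction, Corollary~\ref{cor:main} is false under every version of C2. By Theorem~\ref{thm:main}(a), so is the bound on the total shifted loss.

Take $K=N=T=2$ and $0<\delta\le1/4$. There are two contexts, $u$ and $v$, in which the predictions for the two arms are
\[
f_1(u,\cdot)=(1-\delta^2,1-\delta^2),\quad f_2(u,\cdot)=(\tfrac13,\tfrac13),\qquad f_1(v,\cdot)=(1,0),\quad f_2(v,\cdot)=(\tfrac14,\tfrac12).
\]
Let $\ell(\hat r,r)=1$ for $\hat r\in\{0,1-\delta^2,1\}$, let $\ell(\frac13,0)=0$, and let $\ell=1+\delta$ otherwise. In context $v$, the shifted loss of expert $2$ is always $\delta$. In context $u$, it is $-1$ with probability $\delta^2$ and $\delta$ otherwise, so its mean is at least $\delta/2$ and its second moment is at most $2\delta^2$. Hence C1, C3 and C4 hold with $\kappa_2=4\delta$, and the prescribed learning rate is $\eta=(8(e-2)\delta)^{-1}$.

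Choose $\gamma=\delta^3$ and a prior with $p_2/p_1=e^{-\eta}$. The adversary shows $x_1=u$, and then shows $x_2=v$ if $r_1=0$ and $x_2=u$ otherwise. In context $u$, both immediate regrets vanish. When $v$ is shown, both weights equal $1/2$, so that $\bar l_2=\delta/2$, while $\Delta_2(v)=1$. All versions of C2 therefore hold with $\kappa_1=\sqrt{2/\delta}$.

Context $v$ appears with probability $\delta^2$, and the wrong arm is then played with probability $1/2$. Thus $R(2)=\delta^2/2$. But $\ln(1/p_1)\le e^{-\eta}$, so the unrestricted bound would be at most $8e^{-\eta/2}+2\delta^3$, which is $o(\delta^2)$ as $\delta\to0$.

\end{document}
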